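\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\sm{\mathrm{SM}}
\def\wh{\widehat}
\def\ar{\leftarrow}
\def\rar{\rightarrow}
\def\mi{\mathit}
\def\A{\mathfrak A}\def\B{\mathfrak B}\def\M{\mathfrak M}
\def\N{\mathbb N}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\va{\mathbf a}\def\vb{\mathbf b}\def\vc{\mathbf c}\def\vd{\mathbf d}
\def\ve{\mathbf e}\def\vf{\mathbf f}\def\vp{\mathbf p}\def\vq{\mathbf q}
\def\vr{\mathbf r}\def\vu{\mathbf u}\def\vx{\mathbf x}\def\vy{\mathbf y}
\def\vz{\mathbf z}

\title{Dichotomies for Stable Models\\ with Intensional Functions over Unbounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
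In Answer Set Programming Modulo Theories (ASPMT), a fluent is an intensional function of time. We ask when ASPMT over an infinite time line can be reduced to classical reasoning. We consider sentences that quantify freely over time but relate values only at adjacent time points. The answer depends on the \emph{constraint language}, the finite set of background relations, including equality, that may be applied directly to intensional functions. With equality alone, over any infinite background structure, the stable models are the runs of a computable symbolic B\"uchi transition system. If some relation is not weakly normal in the sense of model theory ($\le$ is an example), then the existence of a stable model is $\Sigma^1_2$-hard, again over any background. For three families of languages we prove that there is no third case, and we give explicit criteria. The families are languages defined from a linear order and range tests, languages over a class of homogeneous structures that includes the random graph, and all semialgebraic languages that contain increments. Over the ordered reals without arithmetic, the problem is either decidable or $\Sigma^1_2$-complete. Over that background, the same criterion determines whether the existence of a Borel stable model is decidable in continuous time.
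\end{abstract}

\section{Introduction}\label{sec:intro}

Answer Set Programming Modulo Theories (ASPMT) \cite{BL19} adds the background theories of Satisfiability Modulo Theories (SMT) to answer set programming. It rests on the functional stable model semantics (FSM), under which rules derive the values of functions as well as the truth of atoms. A fluent such as the level of water in a tank becomes a function of time, and its values need not be grounded. The aim is for ASPMT to reduce to SMT in the way that answer set programming reduces to propositional satisfiability.

Implementations achieve this for tight programs after fixing the number of time steps \cite{LM13,BL14}. Many questions fix no such number: whether there is a plan of any length, whether an invariant always holds, whether a system can run forever. The classical tool for these questions is a transition system described by formulas of the background theory. When can the stable models be compiled into such a system?

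Tightness turns out not to be the obstacle. Consider the formulas
\begin{align}
&\exists xy\,(\mi{Level}(t)=x\land \mi{Level}(t+1)=y\land x\le y),\label{plain}\\
&\mi{Level}(t+1)=\mi{Level}(t),\label{syn}\\
&\mi{Level}(t)\le \mi{Level}(t+1),\label{ord}
\end{align}
where $\mi{Level}$ is intensional. Formula \eqref{plain} is \emph{plain}: the function is only equated with terms that contain no intensional constants. The other two are not plain. Bartholomew and Lee show that non-plain formulas cannot always be replaced by strongly equivalent plain ones. They argue that such formulas are useful, and that they distinguish FSM from the semantics of \cite{Cab11}.

We determine their cost. Over the ordered reals, reasoning about unbounded time is decidable when formulas like \eqref{plain} and \eqref{syn} are allowed. It becomes $\Sigma^1_2$-complete when atoms like \eqref{ord} are allowed, although \eqref{ord} is classically equivalent to \eqref{plain}.

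The reason lies in the definition of FSM. Stability is disputed by a second interpretation of the functions, which we call a \emph{witness}. An atom counts in this test only if it is true both in the model and in the witness. So a witness value can be tested only against those instances of a relation that contain the actual value. For equality there is one such instance. For $\le$ there are infinitely many, and they give the witness an unbounded memory. Relations with finitely many instances through each point are called \emph{weakly normal} in stability theory \cite{HP87}.

Our results concern sentences that relate values only at adjacent time points. We call a constraint language \emph{tame} if all such sentences can be compiled into B\"uchi transition systems. We call it \emph{wild} if they can define the complement of every real-time one-counter $\omega$-language, which implies $\Sigma^1_2$-hardness.
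\begin{itemize}
\item For every infinite background structure, we give a sufficient condition for tameness, and we show that any relation that is not weakly normal makes a language wild.
\item A language defined from a linear order and containing its range tests is tame if its relations are conditional forms of \eqref{syn}, and wild otherwise. The same holds over a class of homogeneous structures.
\item A semialgebraic language containing increments $x_1=x_2+y$ is tame if its relations are built, in a sense made precise below, from equations $x_1=\pm x_2+y$ and finite sets. Otherwise it is wild.
\item Over the ordered reals, the criterion for order languages also determines decidability in continuous time, for stable models whose fluents are Borel.
\end{itemize}
We do not classify all languages over all structures. In particular, weak normality alone does not imply tameness (Example~\ref{ex:pairs}).

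Section~\ref{sec:review} reviews FSM, and Section~\ref{sec:temporal} defines the sentences that we study. Sections~\ref{sec:tame} and~\ref{sec:wild} present the general conditions for tameness and wildness, and Section~\ref{sec:dich} presents the dichotomies. Section~\ref{sec:cont} treats continuous time, and Section~\ref{sec:compare} discusses related work. Proofs are in the appendix.

\section{Review: Functional Stable Model Semantics}\label{sec:review}

We follow \cite{BL19}. Formulas are many-sorted, $\neg F$ stands for $F\rar\bot$, and $\{F\}^{\rm ch}$ stands for $F\lor\neg F$. A rule $H\ar B$ stands for the universal closure of $B\rar H$.

Let $\vc$ be a list of predicate and function constants, called \emph{intensional}, and let $\wh\vc$ be a matching list of variables. The expression $\wh\vc<\vc$ says that $\wh p\subseteq p$ for every predicate $p$ in $\vc$ and that $\wh\vc\ne\vc$. The formula $\sm[F;\vc]$ is
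\[
F\land\neg\exists\wh\vc\,(\wh\vc<\vc\land F^*(\wh\vc)),
\]
where $F^*$ is defined as follows.
\begin{itemize}
\item For atomic $F$, it is $F'\land F$, where $F'$ results from substituting $\wh\vc$ for $\vc$.
\item The operation $^*$ commutes with $\land$, $\lor$, $\forall$ and $\exists$.
\item $(G\rar H)^*$ is $(G^*\rar H^*)\land(G\rar H)$.
\end{itemize}
A \emph{stable model} is a model of $\sm[F;\vc]$ that interprets the background symbols in the fixed way. We refer to the values of $\vc$ as \emph{actual} values and to those of $\wh\vc$ as \emph{witness} values. By \cite[Lemma~2]{BL19},
\begin{equation}\label{neg}
\wh\vc<\vc\ \text{ entails }\ (\neg F)^*(\wh\vc)\leftrightarrow\neg F.
\end{equation}

\section{ASPMT over Unbounded Time}\label{sec:temporal}

\subsection{Temporal Sentences}

The background has a time sort $(\N,0,+1,<)$ and a value sort. The value sort is a first-order structure $\A$ with an infinite universe $D$. ``Definable'' means definable in $\A$ without parameters, unless we say otherwise. We assume, when needed, that finitely many chosen elements of $D$ have names.

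The other symbols are called \emph{fluents}. They are function constants from time to values, predicate constants with one time argument, and propositional constants. A term is \emph{extensional} if it contains no intensional constant.

\begin{definition}
A \emph{step formula} in $t$ is built with connectives and value quantifiers from atoms about values and fluents in which the only time terms are $t$ and $t+1$. A \emph{temporal sentence} is a sentence built with connectives and time quantifiers from comparisons of time terms and from step formulas without free value variables.
\end{definition}

For a step formula $G(t)$, we write $G(0)$ for $\forall t\,(t=0\rar G(t))$. The usual effect, precondition and inertia rules are temporal sentences. An example is
\[
\{\mi{Level}(t+1)=x\}^{\rm ch}\ar\mi{Level}(t)=x.
\]
We do not assume tightness, and a value may depend on later values.

\begin{definition}
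A \emph{constraint language} $\Gamma$ is a finite set of background relations $R(\vx;\vy)$. The places $\vx$ are \emph{open}, and the places $\vy$, if any, are \emph{parameters}. Equality, with both places open, always belongs to $\Gamma$. A temporal sentence is \emph{over $\Gamma$} if every atom containing an intensional function has the form $R(\vr;\vu)$, where $R\in\Gamma$, the terms $\vu$ are extensional, and each $r_i$ is extensional or has the form $f(t)$ or $f(t+1)$.
\end{definition}

We regard an atom such as $f(t+1)=f(t)+u$ as an atom of the relation that it defines. This does not affect $F^*$. Plain temporal sentences are over every $\Gamma$, and they may use all of $\A$ on variables, as \eqref{plain} does. Every temporal sentence is classically equivalent to a plain one. So, by \eqref{neg}, the language places no real restriction on atoms under negation.

\subsection{Tame and Wild Languages}

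A \emph{B\"uchi transition system} is a sentence
\[
\mi{Init}(0)\land\forall t\,\mi{Step}(t)\land\forall s\exists t\,(s<t\land\mi{Acc}(t)),
\]
read classically. Here $\mi{Init}$, $\mi{Step}$ and $\mi{Acc}$ are step formulas, and only $\mi{Step}$ mentions $t+1$.

\begin{definition}
$\Gamma$ is \emph{tame} if, from any list $\vc$ and temporal sentence $F$ over $\Gamma$, one can compute a B\"uchi transition system $G$ with new predicate fluents $\vq$ such that $\sm[F;\vc]$ is equivalent to $\exists\vq\,G$ over the background.
\end{definition}

A \emph{real-time one-counter B\"uchi automaton} is a nondeterministic B\"uchi automaton with a nonnegative counter that is initially $0$. Each transition reads one letter, depends on whether the counter is zero, and adds $-1$, $0$ or $1$ to it. We use two results of Finkel. Universality of these automata is $\Pi^1_2$-complete \cite{Fin09}, and some of them accept complete analytic sets \cite{Fin06}.

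Let $\mi{Out}_\sigma$ be a non-intensional predicate fluent for each letter $\sigma$. Suppose that in an interpretation at most one of these holds at each time point, and one holds infinitely often. The resulting sequence of letters is the \emph{word} of the interpretation.

\begin{definition}
$\Gamma$ is \emph{wild} if, from any real-time one-counter B\"uchi automaton $M$, one can compute $\vc$ and a temporal sentence $F$ over $\Gamma$ such that every stable model has a word, and these words are exactly the ones that $M$ does not accept.
\end{definition}

\begin{prop}\label{prop:wild}
If $\Gamma$ is wild, then the existence of a stable model is $\Sigma^1_2$-hard for temporal sentences over $\Gamma$. Suppose further that $\A$ is countable and computable, or that $D=\R$ and the primitives of $\A$ are definable in the real field. Then:
\begin{itemize}
\item[(a)] The problem is $\Sigma^1_2$-complete.
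\item[(b)] For some $F$ over $\Gamma$, the stable models of $F$ cannot be obtained from the classical models of any temporal sentence by forgetting additional fluents. In particular, $\Gamma$ is not tame.
\end{itemize}
In the countable case, (b) extends to arbitrary first-order sentences with arbitrary additional predicate and function constants.
\end{prop}

\section{Translating Temporal Sentences into Transition Systems}\label{sec:tame}

Our translation records a witness value $x$ by its offset $h_a(x)$ from the actual value $a$. The model case is $h_a(x)=x-a$.

\begin{definition}\label{def:offsets}
$\Gamma$ \emph{has offsets} if there are permutations $h_a$ of $D$ (for $a\in D$) and a structure $\B$ on $D$ with finitely many relations such that:
\begin{itemize}
\item[(i)] the map $(a,x)\mapsto h_a(x)$ and the relations of $\B$ are definable, and the theory of $\B$ is decidable and has quantifier elimination;
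\item[(ii)] $h_a(a)$ takes finitely many values, each of which is definable in $\B$;
\item[(iii)] if $R\in\Gamma$ and $R(\va;\vp)$ holds, then $\{(h_{a_1}(x_1),\dots,h_{a_n}(x_n)) : R(\vx;\vp)\}$ is definable in $\B$ without parameters.
\end{itemize}
\end{definition}

\begin{thm}\label{thm:tame}
Every constraint language that has offsets is tame.
\end{thm}

\begin{example}
Over any $\A$, the language $\{=\}$ has offsets. Choose $o\in D$, let $h_a$ exchange $a$ and $o$, and let $\B$ have the single relation $\{o\}$. So plain formulas and synonymity rules like \eqref{syn} can always be translated, even with nonlinear arithmetic on variables.
\end{example}

\begin{cor}\label{cor:dec}
Let $\Gamma$ be tame, and let the theory of $\A$ be decidable and $\omega$-categorical. It is decidable whether a temporal sentence over $\Gamma$ has a stable model, and whether all its stable models satisfy a given temporal sentence.
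\end{cor}

The corollary applies to $(\Q,<)$ and $(\R,<)$. It also applies when rational numerals are allowed, since a sentence uses only finitely many of them.

\section{Atoms That Cannot Be Translated}\label{sec:wild}

Split the places of a relation $R$ into two groups, where the first group contains only open places. Each tuple $\vb$ of values for the second group determines an \emph{instance} $R(\cdot,\vb)$, which is a set of tuples for the first group. We call $R$ \emph{weakly normal} if, for every such split, each tuple belongs to only finitely many distinct instances.

\begin{thm}\label{thm:wild}
Over any background $\A$, a constraint language that contains a relation that is not weakly normal is wild.
\end{thm}

The theorem applies to $<$ and $\le$ on the integers, rationals and reals, to adjacency in the random graph, and to $\ne$ when it is a primitive relation rather than an abbreviation. It needs no arithmetic in the background.

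Combined with Theorem~\ref{thm:tame} and Proposition~\ref{prop:wild}, it shows that over $(\R,<)$ atoms like \eqref{ord} cannot be eliminated in favor of plain temporal sentences. This is so even if the translation is not modular and adds fluents.

The proof of Theorem~\ref{thm:wild} uses nested implications and time quantifiers. For order constraints, undecidability already holds without them.

\begin{thm}\label{thm:normal}
Over $(\Q,<)$ or $(\R,<)$ with the numerals $0$ and $1$, it is undecidable whether a finite set of nondisjunctive rules over $\{=,<,\le\}$ has a stable model. This holds even if each rule is a step formula without value variables.
\end{thm}

\section{Dichotomies}\label{sec:dich}

\subsection{Order Languages and Homogeneous Languages}

A \emph{coloring} is a partition of $D$ into finitely many \emph{colors}, each of which is a singleton or infinite. In this subsection $\Gamma$ has no parameter places. If there is more than one color, we assume that $\Gamma$ contains each color and its complement as unary relations. These are range tests such as $\mi{Level}(t)>0$.

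We call $\Gamma$ an \emph{order language} if $D$ is linearly ordered, the colors are convex, and every relation in $\Gamma$ is defined from $<$ and the colors without quantifiers.

We call $\Gamma$ a \emph{homogeneous language} if its relations are definable without parameters in a countable $\omega$-categorical structure $\M$ on $D$ such that:
\begin{itemize}
\item the colors are the orbits of the automorphism group of $\M$;
\item $\M$ has no algebraicity: an element outside a finite set has infinitely many images under the automorphisms that fix this set pointwise;
\item $\M$ weakly eliminates imaginaries: each relation definable with parameters has a least finite set of parameters over which it is definable.
\end{itemize}
Examples of such $\M$ are the pure set and the random graph. In both families, $\A$ may have further primitives for use in plain formulas.

For a color $P$, write $x\approx_P y$ if $x=y$ or neither $x$ nor $y$ belongs to $P$. A \emph{synonymity constraint} is the conjunction of a condition on the colors of the arguments with statements of the form $x_i\approx_P x_j$. With a single color, the nonempty synonymity constraints are the conjunctions of equalities.

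\begin{thm}\label{thm:order}
Let $\Gamma$ be an order language or a homogeneous language. If all its relations are synonymity constraints, then $\Gamma$ is tame. Otherwise $\Gamma$ is wild.
\end{thm}

\begin{cor}\label{cor:order}
Let $\A$ be $(\Q,<)$ or $(\R,<)$ with rational numerals, and let $\Gamma$ be an order language definable in $\A$. The existence of a stable model for temporal sentences over $\Gamma$ is decidable if all relations in $\Gamma$ are synonymity constraints, and $\Sigma^1_2$-complete otherwise.
\end{cor}

\begin{example}\label{ex:pairs}
The relation $\{x_1,x_2\}=\{x_3,x_4\}$ is weakly normal, but it is not a conjunction of equalities. So it makes a language wild.
\end{example}

\subsection{Semialgebraic Languages}

Now let $\A$ be the ordered field of reals. The \emph{increment} relation is $x_1=x_2+y$, with $y$ as a parameter. It allows atoms such as $\mi{Level}(t+1)=\mi{Level}(t)+u$ for any extensional term $u$. The \emph{difference sets} of $\Gamma$ are the sets
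\[
\{\vx-\va : R(\vx;\vp)\},\qquad\text{where } R\in\Gamma\text{ and }R(\va;\vp)\text{ holds}.
\]
A subset of $\R^n$ is \emph{unit} if, up to the order of coordinates, it is the product of a finite set and a set defined by equations $x_i=\pm x_j$. Either factor may have no coordinates.

\begin{thm}\label{thm:real}
Let $\Gamma$ be a constraint language definable in the real field that contains the increment relation. If $\Gamma$ has finitely many difference sets and all of them are unit, then $\Gamma$ is tame. Otherwise $\Gamma$ is wild.
\end{thm}

\begin{example}
Let $f$, $g$ and $k$ be intensional. A language with increments remains tame when atoms $f(t)+g(t)=u$ are added. It becomes wild when any one of $f(t)=2g(t)$, $f(t)=g(t)+k(t)$ and $f(t)>0$ is added. Thus increments and range tests are each tame, while their combination is wild.
\end{example}

\section{Continuous Time}\label{sec:cont}

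In this section the time sort is the real half-line $[0,\infty)$ with $0$ and $<$. A step formula mentions only the time point $t$, but it may use the abbreviation
\[
f(t^+)=r\quad\text{for}\quad\exists u\,(t<u\land\forall s\,(t<s\land s<u\rar f(s)=r))
\]
and its mirror image $f(t^-)=r$. Here $r$ is a variable, a numeral, or a term $g(t)$. Temporal sentences are built from step formulas as before. An interpretation is \emph{Borel} if all its fluents are Borel. The operator $\sm$ is unchanged, so witnesses range over \emph{all} functions and predicates.

\begin{example}
Let $f$ be the only intensional constant. The rules
\[
f(t)=x\ar\mi{Set}(t)\land g(t)=x,
\]
\[
\{f(t^+)=x\}^{\rm ch}\ar f(t)=x,\qquad \{f(t)=x\}^{\rm ch}\ar f(t^-)=x
\]
express inertia. A model is stable iff for every $t$ there is $s\le t$ such that $\mi{Set}(s)$ holds and $f$ is constant on $[s,t]$.

Indeed, $F^*$ says three things about the set where $\wh f=f$. It contains $\mi{Set}$. It extends from $t$ to a right neighborhood of $t$ if $f(t^+)=f(t)$. It extends from a left neighborhood of $t$ to $t$ if $f(t^-)=f(t)$. By completeness of the reals, the points $t$ described above form the least such set.
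\end{example}

\begin{thm}\label{thm:cont}
Let $\A$ be $(\R,<)$ with rational numerals, and let $\Gamma$ be an order language definable in $\A$. For continuous-time temporal sentences over $\Gamma$, the existence of a Borel stable model is decidable if all relations in $\Gamma$ are synonymity constraints, and $\Sigma^1_2$-hard otherwise.
\end{thm}

The theorem allows infinitely many changes in a bounded interval.

\section{Comparing the Results with Other Work}\label{sec:compare}

\subsection{Relation to Temporal Answer Set Programming}

Propositional temporal equilibrium models can be computed with B\"uchi automata \cite{CD11}, and their existence is EXPSPACE-complete \cite{BP15}. The final step in the proof of Theorem~\ref{thm:tame} combines that method with the symbolic traces of constraint temporal logic \cite{DD07}. The new step is the use of offsets, which separates witness values from actual values.

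Temporal equilibrium logic is extended with constraints in \cite{CDOSS25}. There a witness value is either undefined or equal to the actual value. The phenomenon behind Theorem~\ref{thm:wild} is therefore absent from that semantics.

\subsection{Relation to Other Lower Bounds and Classifications}

The existence of a Herbrand stable model of a normal program is $\Sigma^1_1$-complete \cite{MNR94}, one level below our bound. Alviano and Faber \cite{AF13} locate a complexity boundary for generalized atoms over finitely many propositional atoms.

We use the saturation technique of \cite{EG95}. Matching increments with decrements through data values, as in Theorem~\ref{thm:normal}, is standard for data words \cite{BDMSS11}; see also \cite{NSV04}. Codings by blocks of growing length occur in \cite{Fin06}. The difficulty in Theorem~\ref{thm:wild} is that an arbitrary infinite family of sets must take the place of an equality test.

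Classifying all languages definable from an order follows the pattern of \cite{BK10}. The first claim in the proof of Lemma~\ref{lem:syn} is related to the study of reducts of equality in \cite{BCP10}.

\subsection{Relation to Monadic Theories of the Real Line}

The monadic theory of the real order is undecidable \cite{She75,GS82}. Manthe \cite{Man24} proved that it is decidable when set quantifiers are restricted to Borel sets, and Theorem~\ref{thm:cont} depends on his result. To apply it, we remove the real values and show that Borel witnesses suffice. The second step uses the condensation method of \cite{LL66}.

\section{Conclusion}\label{sec:conclusion}

For three families of constraint languages, we determined which languages allow temporal sentences to be compiled into transition systems by our translation, and we showed that all the others are $\Sigma^1_2$-hard. Over the usual numeric backgrounds, the others admit no such compilation at all. The translation needs no tightness assumption. What decides the matter is which relations are applied to intensional functions outside negation.

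Three questions remain open: the classification of semialgebraic languages without increments, the classification for nondisjunctive programs, and the exact complexity of the decidable cases.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:wild}}

The sentence computed from $M$ has a stable model iff $M$ is not universal. This gives $\Sigma^1_2$-hardness.

Under the further assumption, interpretations of the fluents are coded by reals. Satisfaction of $F$ and of $F^*$ is a $\Delta^1_1$ condition, uniformly in $F$. For $D=\R$, this follows by eliminating the value quantifiers in step formulas by Tarski's theorem. So the existence of a stable model is $\Sigma^1_2$, which proves (a).

For the same reason, the classical models of a temporal sentence form a Borel set. If $D$ is countable, this is true of every first-order sentence. The words of these models form an analytic set. Choose $M$ that accepts a complete analytic set. Its complement is not analytic, which proves (b). \qed

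\subsection{Proof of Theorem~\ref{thm:tame} and Corollary~\ref{cor:dec}}

Fix an interpretation $I$. For each intensional function $f$, put
\[
\delta_f(t)=h_{f(t)}(\wh f(t)).
\]
As $\wh f$ ranges over all functions from $\N$ to $D$, so does $\delta_f$.

The \emph{description} of a witness at $t$ has two parts. The first is the quantifier-free type in $\B$ of the values $\delta_f(t)$ and $\delta_f(t+1)$. The second lists the truth values of the witness predicates at $t$ and $t+1$, including the propositional ones. There are finitely many descriptions, and we can compute the realizable ones.

\medskip\noindent\textbf{Claim.} From a step formula $G$ over $\Gamma$ and a realizable description $\tau$, one can compute a step formula $G_\tau$ without witness symbols such that $G^*$ is equivalent to $G_\tau$ at every $t$ with description $\tau$.

\medskip
Consider an atom $R(\vr;\vu)$ with actual arguments $\va,\vp$. If $R(\va;\vp)$ is false, then so is the starred atom. Otherwise the starred atom says that the offsets of the terms $r_i$ lie in the set in Definition~\ref{def:offsets}(iii). That set is one of the finitely many relations of its arity definable in $\B$, and by (i) a formula about $\va,\vp$ says which one. The offset of an extensional $r_i$ is $h_{a_i}(a_i)$. It is one of finitely many elements definable in $\B$, and a formula about $a_i$ says which one. In each of these cases, $\tau$ determines the truth value, by quantifier elimination.

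The other atoms are immediate. Let $(G\rar H)_\tau$ be $(G_\tau\rar H_\tau)\land(G\rar H)$, and let the subscript commute with the other connectives and with value quantifiers. This is correct because $\tau$ does not depend on value variables. The claim follows.

\medskip
The claim also covers the condition $\wh f(t)=f(t)$, which is $(\exists x\,f(t)=x)^*$.

Call a sequence of realizable descriptions \emph{coherent} if any two consecutive ones agree on their common part. Every coherent sequence comes from some choice of $\wh\vc$. Indeed, by quantifier elimination, any offsets at $t$ of the required type can be extended by offsets at $t+1$ that realize the description.

Hence $I\models\sm[F;\vc]$ iff $I\models F$ and no coherent sequence satisfies a certain first-order condition on $(\N,<)$. This condition, like $F$, refers to $I$ only through the truth values of finitely many step formulas $\theta_1(t),\dots,\theta_m(t)$. So $\sm[F;\vc]$ is a monadic second-order property of the sequence of these truth values. By B\"uchi's theorem \cite{Buc62}, we can compute a B\"uchi automaton for this property. Take a predicate $q$ for each state, and let $G$ say that these predicates describe an accepting run. This proves the theorem.

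For the corollary, regard the values of all fluents at one time point as a state. Adding finitely many names preserves the assumptions on the theory. Only finitely many sets of states are definable, and equality between them is decidable. So we can compute, by iteration, the set of states from which a given definable set is reachable.

Let $Z_0$ be the set of all states. Let $Z_{n+1}$ be the set of states from which an accepting state in $Z_n$ is reachable in at least one step. This decreasing sequence of definable sets stabilizes, and $G$ has a model iff its limit contains an initial state. Finally, by \eqref{neg}, all stable models of $F$ satisfy $H$ iff $F\land\neg H'$ has no stable model, where $H'$ is a plain classical equivalent of $H$. \qed

\subsection{Proof of Theorem~\ref{thm:wild}}

Consider symbols $c,d,\dots$, each with an actual value $c$ and a witness value $\wh c$ in $D$. An \emph{observation} is a Boolean combination of
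\begin{itemize}
\item formulas of $\A$ about the actual values,
\item statements $\wh c=c$, and
\item statements $[R(\vc;\vd)]$ for $R\in\Gamma$, meaning $R(\vc;\vd)\land R(\wh\vc;\vd)$.
\end{itemize}
If $c$ and $d$ have the same actual value, then $[c=d]$ says that $\wh c=\wh d$.

\begin{lemma}\label{lem:sat}
Let $\Phi$ be a temporal sentence, let $\vf$ be function fluents, and let $\vq$ be new predicate fluents. Let $\Psi$ be a sentence built with $\neg,\land,\lor$ and time quantifiers from observations on $\vf(t),\vf(t+1)$, atoms $\wh q(t)$, atoms of other predicate fluents, and comparisons of time terms. One can compute a temporal sentence $F$ over $\Gamma$, with a new propositional constant $w$, that has the following property. After $\vq$ and $w$ are forgotten, the models of $\sm[F;\vf\vq w]$ are the models of $\Phi$ in which no $\wh\vf,\wh\vq$ satisfy $\Psi$.
\end{lemma}

\begin{proof}
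Write $G'$ for a plain classical equivalent of $G$. Form $\Psi^\circ$ from $\Psi$ by replacing
\begin{itemize}
\item each negation $\neg G$ by $G\rar w$;
\item each formula $\theta$ about actual values by $\neg\neg\theta'$;
\item $\wh c=c$ by $\exists x\,(c=x)$, and $\wh q(t)$ by $q(t)$;
\item $[R(\vc;\vd)]$ by $\exists\vy\,(\neg\neg(\vd=\vy)\land R(\vc;\vy))$.
\end{itemize}
Let $F$ be
\[
\neg\neg\Phi'\land\neg\neg w\land\Big(w\rar\forall t\Big(\bigwedge_{q\in\vq}q(t)\land\bigwedge_{f\in\vf}\exists x\,f(t)=x\Big)\Big)\land((\Psi^\circ\rar w)\rar w).
\]
Its models are the models of $\Phi$ in which $w$ and all $q(t)$ are true. If $\wh w$ is true, then the starred third conjunct forces $\wh\vf=\vf$ and $\wh\vq=\vq$, so stability is not disputed.

If $\wh w$ is false, then $\wh\vf\wh\vq\wh w<\vf\vq w$ holds, and so do the first three starred conjuncts. Also, $(G\rar w)^*$ is equivalent to $\neg G^*$. By \eqref{neg} and induction, $(\Psi^\circ)^*$ is equivalent to $\Psi$. So $F^*$ is equivalent to $\Psi$.
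\end{proof}

Let $Q$ and $T$ be observations on tuples $\vc,\vd$. Actual values $\va,\vb$ of these tuples are \emph{admissible} if, for every value of $\wh\vc$, some $\wh\vd$ satisfies $Q$ and all such $\wh\vd$ give $T$ the same truth value. In that case, let $S_{\va,\vb}$ be the set of values of $\wh\vc$ for which $T$ is true. Admissibility and membership in $S_{\va,\vb}$ are definable.

The pair $(Q,T)$ is a \emph{probe} if, for some $\va$, the admissible pairs $\va,\vb$ give infinitely many distinct sets $S_{\va,\vb}$.

\begin{lemma}\label{lem:probe}
A constraint language that has a probe is wild.
\end{lemma}

\begin{proof}
Call the possible values of $\wh\vc$ \emph{points}. Given an automaton $M$, we construct $\Phi$ and $\Psi$ for Lemma~\ref{lem:sat}. The intensional function fluents are two \emph{registers} $\vc^1,\vc^2$ and two tuples $\vd^1,\vd^2$. There is also a tuple $\vz$ of non-intensional fluents that holds a point, and a non-intensional predicate $\mi{Sign}$.

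\medskip\noindent\emph{The sentence $\Phi$.} It says the following.
\begin{itemize}
\item The interpretation has a word, and letters occur at times $0$ and $1$. Each letter starts a \emph{block} of time points, which ends just before the next letter. Call the blocks $B_0,B_1,\dots$.
\item Both registers have one and the same actual value $\va$ at all times. Also $\vd^1(t)=\vd^2(t)$, and $\va,\vd^1(t)$ are admissible. Let $C_t$ be $S_{\va,\vd^1(t)}$ if $\mi{Sign}(t)$ holds, and its complement otherwise.
\item $\vz$ is constant on each block, and $\vz(t)\in C_t$ iff $t$ is the last time point of its block.
\end{itemize}
The \emph{rank} $r_n(x)$ of a point $x$ is the position in $B_n$, counted from $0$, of the first $t\in B_n$ with $x\in C_t$. It is undefined if there is no such $t$. An equation with an undefined side is false. By the last item, some point has rank $|B_n|-1$ in $B_n$.

\medskip\noindent\emph{The sentence $\Psi$.} It says that $Q$ holds for $\vc^j(t),\vd^j(t)$, for all $t$ and both $j$, and that $\mi{Error}$ or $\mi{Run}$ holds.

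The requirement on $Q$ can be met whatever the witness values of the registers are. Once it is met, $T$ and $\mi{Sign}$ express whether $\wh\vc^{\,j}(t)\in C_t$. Equalities between witness values of registers at $t$ and $t+1$ are observations, because the actual values agree. So the following two conditions are first-order expressible. We name the witness values of the registers $x$ and $y$.

$\mi{Error}$ says that $x$ and $y$ never change, and that one of the following fails for some $n$:
\begin{align}
r_n(x)=0&\ \Rightarrow\ r_{n+1}(x)=0,\label{e1}\\
r_n(y)=r_n(x)+1&\ \Rightarrow\ r_{n+1}(y)=r_{n+1}(x)+1,\label{e2}\\
r_n(x)=|B_n|-1&\ \Rightarrow\ r_{n+1}(x)=|B_{n+1}|-2.\label{e3}
\end{align}

$\mi{Run}$ says that the registers have constant values $x_n,y_n$ on each block $B_n$, that $y_{n+1}=x_n$, and that $r_0(x_0)=0$. It also says that the predicates $\wh\vq$ assign a state $q_n$ of $M$ to each block, where $q_0$ is initial and infinitely many $q_n$ are accepting. Finally, for each $n$, it says that $M$ has a transition from $q_n$ to $q_{n+1}$ on the letter of $B_n$ whose zero test agrees with ``$r_n(x_n)=0$'' and whose counter change $e$ satisfies
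\[
r_{n+1}(x_{n+1})=r_{n+1}(y_{n+1})+e.
\]

\medskip\noindent\emph{Models without errors.} Consider a model of $\Phi$ in which no two points satisfy $\mi{Error}$. We show by induction on $n$ that $|B_n|=n+1$ and that $r_n$ takes every value $0,\dots,n$. Along the way we show that $r_{n+1}$ extends $r_n$.

The case $n=0$ follows from $\Phi$. Assume the statement for $n$. Since every rank occurs in $B_n$, induction on the rank using \eqref{e1} and \eqref{e2} shows that $r_{n+1}$ extends $r_n$. Applying \eqref{e3} to a point of rank $n$ gives $|B_{n+1}|=n+2$. The point held by $\vz$ on $B_{n+1}$ has rank $n+1$.

Consequently, if $\mi{Run}$ holds, then the numbers $r_n(x_n)$ are the counter values of an accepting run. Conversely, every accepting run arises in this way, because the counter is at most $n$ after $n$ steps. So $\Psi$ has no solution in a model of $\Phi$ iff the model has no error and $M$ does not accept its word.

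\medskip\noindent\emph{Every word has a model without errors.} Choose $\va$ for which the family $\mathcal S$ of sets $S_{\va,\vb}$ is infinite. We construct sets $Y_n$ of points such that the members of $\mathcal S$ have infinitely many distinct intersections with $Y_n$. Let $Y_0$ be the set of all points.

Given $Y_n$, choose $S\in\mathcal S$ that splits it into two nonempty parts. At least one part has infinitely many distinct intersections with members of $\mathcal S$. Let $Y_{n+1}$ be that part, and let $U_n$ be $S$ or its complement, whichever contains the other part. Then $U_n$ has a point outside $U_0\cup\dots\cup U_{n-1}$.

Let the sets $C_t$ in block $B_n$ be $U_0,\dots,U_n$, and let $\vz$ hold such a point. For any choice of letters, this gives a model of $\Phi$ in which \eqref{e1}--\eqref{e3} hold for all points.
\end{proof}

To prove Theorem~\ref{thm:wild}, suppose that $\va$ belongs to infinitely many instances $R(\cdot,\vb)$. Let $Q$ be $\wh\vd=\vd$. Let $T$ be the observation $[R]$ with $\vc$ in the first group of places and $\vd$ in the second. If $\va\in R(\cdot,\vb)$, then $S_{\va,\vb}=R(\cdot,\vb)$. So $(Q,T)$ is a probe, and Lemma~\ref{lem:probe} applies. \qed

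\subsection{Proof of Theorem~\ref{thm:normal}}

Consider a two-counter machine in which each transition increments a counter, decrements it, or checks that it is zero. It is undecidable whether the machine has a run from its initial state to its final state that starts and ends with zero counters.

Take as letters the transitions and a letter $\mi{stop}$. Construct a deterministic finite automaton that reads letters, each of which may be marked. It enters a state $q_{\rm ok}$ only on the first $\mi{stop}$, and it does so iff both of the following hold.
\begin{itemize}
\item The preceding letters form a path from the initial state to the final state.
\item For each counter, the marked increments and decrements are either absent, or consist of one increment followed by one decrement with no zero check of that counter between them.
\end{itemize}

Use non-intensional fluents $\mi{Do}_e$, one for each letter $e$, and $v$. Constraints say that exactly one $\mi{Do}_e(t)$ holds and that $0<v(t)<1$. The intensional constants are functions $c,d$, a propositional constant $w$, and the states $q$ of the automaton, with initial state $q_0$. The rules are
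\[
\begin{array}{lll}
c(t+1)=c(t),& d(t+1)=d(t),& c(0)\le d(0),\\
c(0)=0\ar w,& d(0)=1\ar w,& q(t)\ar w,\\
w\ar c(0)<d(0),& w\ar q_{\rm ok}(t),& \bot\ar\neg w,\qquad q_0(0).
\end{array}
\]
If the automaton moves from $q$ to $q'$ on marked $e$, and to $q''$ on unmarked $e$, we add
\begin{align*}
q'(t+1)&\ar q(t)\land\mi{Do}_e(t)\land c(t)\le v(t)\land v(t)\le d(t),\\
q''(t+1)&\ar q(t)\land\mi{Do}_e(t)\land c(t)<v(t),\\
q''(t+1)&\ar q(t)\land\mi{Do}_e(t)\land v(t)<d(t).
\end{align*}

In every model, $w$ and all $q(t)$ hold, $c$ is always $0$, and $d$ is always $1$. If $\wh w$ is true, then the starred rules force the witness to equal the model. If $\wh w$ is false, they force $\wh c$ and $\wh d$ to have one common constant value $z$, which is arbitrary. They also force the predicates $\wh q$ to include the run in which the time points with $v(t)=z$ are marked, and they forbid $\wh q_{\rm ok}(t)$.

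So a model is stable iff this run reaches $q_{\rm ok}$ for every $z$. This means that the letters before the first $\mi{stop}$ form a path as above, and that $v$ pairs each increment with a later decrement, leaving none unpaired, with no zero check of that counter between them. Such a $v$ exists iff the path is a run that starts and ends with zero counters. \qed

\subsection{Proof of Theorem~\ref{thm:order} and Corollary~\ref{cor:order}}

Suppose that all relations are synonymity constraints. Choose an element $o_P$ of each color $P$. For $a\in P$, let $h_a$ exchange $a$ and $o_P$. Let the relations of $\B$ be the colors and the sets $\{o_P\}$.

Each $h_a$ preserves colors. If $a\approx_P b$, then $h_a$ and $h_b$ agree on $P$, so $x\approx_P y$ iff $h_a(x)\approx_P h_b(y)$. Hence the set in Definition~\ref{def:offsets}(iii) is $R$ itself, which is definable in $\B$. By Theorem~\ref{thm:tame}, $\Gamma$ is tame.

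For the other half, call a relation \emph{closed} if it is preserved by every color-preserving map from $D$ to $D$, injective or not.

\begin{lemma}\label{lem:closed}
Every weakly normal relation $R$ of an order language or a homogeneous language is closed.
\end{lemma}

\begin{proof}
To \emph{move} an entry $a$ of a tuple means to replace all its occurrences by one element of the same color.

\emph{Order languages.} Membership in $R$ depends only on the colors of the entries and on their order within each color. Let $P$ be an infinite color. It contains a strictly monotone sequence $p_0,p_1,\dots$, and by symmetry we assume that this sequence increases. Take a tuple in $R$ whose entries in $P$ are $a<v_1<\dots<v_k$. We show that every move of $a$ stays in $R$.

Number the possible positions relative to $v_1,\dots,v_k$ from $1$ to $2k+1$, so that position $2i$ means equality with $v_i$. Position $1$ gives a tuple in $R$. Suppose that $j$ is the least position that does not.

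Let $\vb_n$ list the entries other than $a$, with each $v_i$ replaced by $p_{n+2i}$. The instance $R(\cdot,\vb_n)$ contains $(p_0,\dots,p_0)$, and the least $m$ for which it omits $(p_m,\dots,p_m)$ is $n+j$. So these instances are distinct, contrary to weak normality.

Now let a color-preserving map be given, and treat one color $P$ at a time. We may assume that the entries in $P$ are $p_0,\dots,p_k$ and that their images are among $p_{k+1},p_{k+2},\dots$, since only order types matter. Move $p_0,\dots,p_k$ to their images in this order. Each is the least entry in $P$ when it is moved.

\emph{Homogeneous languages.} Let $a$ be an entry of a tuple in $R$, and let $\vb$ list the entries different from $a$. Let $A$ be the least parameter set of the instance $R(\cdot,\vb)$. Then $A$ is contained in $\vb$.

By weak normality, the instance has finitely many images under the automorphisms of $\M$ that fix $a$. So does $A$. Since $\M$ has no algebraicity, $A\subseteq\{a\}$, and hence $A$ is empty. The instance is therefore invariant under all automorphisms, so every move of $a$ stays in $R$. Any color-preserving map can be carried out on a tuple by moving the entries first to fresh elements and then to their images.
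\end{proof}

\begin{lemma}\label{lem:syn}
If all relations in $\Gamma$ are closed and $\Gamma$ has no probe, then all of them are synonymity constraints.
\end{lemma}

\begin{proof}
Call a relation \emph{derived} if it is defined from $\Gamma$ with conjunction and existential quantifiers. Derived relations are closed. We first show:

\medskip\noindent$(*)$ If an instance $U=S(\cdot,\vb)$ of a derived relation $S$ is a finite subset of an infinite color, then $|U|\le1$.

\medskip
Suppose that $|U|=m\ge2$, and let $a\in U$. Write $S(x,\vb)$ as $\exists\vz\,\varphi(x,\vb,\vz)$, where $\varphi$ is a conjunction of atoms. Choose $\vz$ with $\varphi(a,\vb,\vz)$. Let $\vd$ consist of symbols with actual values $\vb$, and of $m$ tuples $(e_l,\vz_l)$, each with actual value $(a,\vz)$.

Let $Q$ say that the witness agrees with $\vb$, that the observations for the atoms of $\varphi$ hold for each of the $m$ tuples, and that $\neg[e_l=e_{l'}]$ holds for $l\ne l'$. Then $Q$ is satisfiable, and it forces $\{\wh e_1,\dots,\wh e_m\}=U$. Let $T$ be $\bigvee_l[c=e_l]$, where $c$ has actual value $a$. The set tested is $U$. Applying color-preserving permutations that fix $a$ gives infinitely many distinct tested sets. So $(Q,T)$ is a probe, a contradiction.

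\medskip\noindent\textbf{Claim 1.} A nonempty derived relation $S$ contained in a product of colors is defined, within that product, by equalities between coordinates.

\medskip
We use induction on the arity $n$; the case $n=0$ is trivial. If a coordinate has a singleton color, or equals another coordinate throughout $S$, project it away and use the induction hypothesis. Otherwise, by the induction hypothesis, every proper projection of $S$ is a full product of colors.

Suppose that $S$ is not the full product. Since $S$ is closed, it contains no tuple with distinct entries. Call a pair $\{i,j\}$ \emph{good} if $S$ contains a tuple whose only repetition is $x_i=x_j$. Then $S$ contains all such tuples of the product.

Fix distinct values for all coordinates except $i$. The instance for $x_i$ is nonempty, and it consists of the values of those $x_j$ for which $\{i,j\}$ is good. By $(*)$, each $i$ lies in exactly one good pair. We cannot have $n=2$, since then $x_1=x_2$ would hold throughout $S$. So we may assume that $\{1,2\}$ and $\{3,4\}$ are good.

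Choose distinct values $v,v',w,w',\vz$ of the appropriate colors, and consider the set of $x$ that satisfy
\[
\exists y\,(S(x,v,y,w,\vz)\land S(x,v',y,w',\vz)).
\]
It contains $v$, by taking $y=w'$, and it contains $v'$, by taking $y=w$. If $x$ differs from all the chosen values, then the first conjunct forces $y=w$ and the second forces $y=w'$. So the set is finite and has at least two elements. This contradicts $(*)$.

\medskip
For $R\in\Gamma$ and a tuple $\lambda$ of colors, let $R_\lambda$ be the set of tuples in $R$ with colors $\lambda$. This relation is derived.

\medskip\noindent\textbf{Claim 2.} If $x_i=x_j$ holds throughout a nonempty $R_\lambda$, and $P=\lambda_i$ is infinite, then $x_i\approx_P x_j$ holds throughout $R$.

\medskip
Otherwise, by symmetry, some $\vb\in R$ has $b_i\in P$ and $b_j\ne b_i$. Let $\vd$ have actual value $\vb$. Let $Q$ say that $[R(\vd)]$ holds, that $\wh d_i=d_i$, and that $\wh\vd$ has colors $\lambda$.

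The last condition is an observation. With one color it is trivial. Otherwise we use $[\lambda_l(d_l)]$ if $b_l\in\lambda_l$, and $\neg[(D\setminus\lambda_l)(d_l)]$ if not.

Since $R$ is closed, $Q$ is satisfiable, and it forces $\wh d_j=b_i$. Let $T$ be $[c=d_j]$, where $c$ has actual value $b_j$. The set tested is $\{b_i\}$. Color-preserving permutations that fix $b_j$ show that $(Q,T)$ is a probe, a contradiction.

\medskip
Finally, suppose that a tuple has colors $\lambda$ with $R_\lambda\ne\emptyset$, and that it satisfies all statements $x_i\approx_P x_j$ valid in $R$. By Claim~2, it satisfies all equalities valid in $R_\lambda$. By Claim~1, it belongs to $R$. So $R$ is a synonymity constraint.
\end{proof}

Suppose that some relation in $\Gamma$ is not a synonymity constraint. If some relation is not weakly normal, then $\Gamma$ has a probe, by the proof of Theorem~\ref{thm:wild}. Otherwise it has a probe by Lemmas~\ref{lem:closed} and~\ref{lem:syn}. By Lemma~\ref{lem:probe}, $\Gamma$ is wild. Corollary~\ref{cor:order} now follows from Corollary~\ref{cor:dec} and Proposition~\ref{prop:wild}. \qed

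\subsection{Proof of Theorem~\ref{thm:real}}

Let $\vc$ have actual value $\mathbf 0$. Let further symbols $\ve,\vu$ have actual values $\va,\vp$ with $R(\va;\vp)$. Let $Q$ be the conjunction of the observations for the increment relation with $e_i,c_i$ in the open places and $e_i$ as the parameter. It says that $\wh\ve=\wh\vc+\va$. With $T=[R(\ve;\vu)]$, the set tested is the difference set for $R,\va,\vp$. So if there are infinitely many difference sets, then $\Gamma$ has a probe and is wild.

Assume from now on that there are finitely many. The real algebraic numbers form an elementary substructure of the real field. So each difference set arises from algebraic, and hence definable, values $\va,\vp$.

Suppose that all difference sets are unit. Take $h_a(x)=x-a$. Let $\B$ have the relation $x=-y$, and singletons for $0$ and for the entries of the finite factors and their negatives. Outside these finitely many points, $\B$ is an infinite set with a fixed-point-free involution. So its theory is decidable and has quantifier elimination. Hence $\Gamma$ has offsets and is tame.

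Now suppose that a difference set $E$ is not unit. Call a relation $W$ \emph{enforceable} if there are an observation on $\vc,\vd$ and definable actual values $\mathbf 0,\vb$ such that some $\wh\vd$ satisfies the observation iff $\wh\vc\in W$. Enforceable relations are closed under conjunction and projection. They include $x=y$, $x\ne y$, $x=0$, and all difference sets.

\medskip\noindent\textbf{Claim.} The graph of a map $g(x)=\rho x$ with $|\rho|\ne0,1$, or of a map $g(x)=x+\kappa$ with $\kappa\ne0$, is enforceable.

\medskip
For every $e\in E$, the set $E-e$ is a difference set. So $E$ is a finite union of cosets of the group $V=\{v:E+v=E\}$. It follows that $V=\bigcap_{e\in E}(E-e)$. This is a finite intersection, so $V$ is enforceable.

For $v\in V$, the set $\{s:sv\in V\}$ is an infinite semialgebraic subgroup of $\R$. It contains an interval, so it equals $\R$. Thus $V$ is a linear subspace. Its orthogonal complement is spanned by its nonzero vectors of minimal support.

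\emph{Case 1: one such vector $u$ has at least three nonzero entries, or two nonzero entries of different absolute value.} The projection of $V$ onto the support of $u$ is the hyperplane $\sum u_ix_i=0$. If two nonzero entries differ in absolute value, set all other coordinates to $0$. Otherwise two nonzero entries are equal. Identify their coordinates, keep a third, and set the rest to $0$. Either way we obtain the graph of $\rho x$ with $|\rho|\ne0,1$.

\emph{Case 2: otherwise.} Then $V$ is defined by equations $x_i=0$ and $x_i=\pm x_j$. Let $Z$ be the set of coordinates that vanish on $V$. Suppose that every equation $x_j=\pm x_i$ with $i,j\notin Z$ that holds on $V$ also holds on $E$. Then $E$ is the product of its finite projection onto $Z$ and the projection of $V$ onto the other coordinates. So $E$ would be unit.

Hence some such equation $x_j=sx_i$, with $s=\pm1$, fails on $E$. The finite set $K=\{e_j-se_i:e\in E\}$ contains $0$ and another element. Project $V$ and the sets $E-e$ onto the coordinates $i,j$. This shows that $y=sx$ and $y-sx\in K-k$ are enforceable, for each $k\in K$. So $y-x\in K-k$ is enforceable.

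Take variables $x_k$ for $k\in K$. Require that they be distinct and that $x_l-x_k\in K-k$ for all $k,l$. By counting, the set of their values is $K+(x_k-k)$ for every $k$. Since $K$ is finite, $x_k-k$ does not depend on $k$. Conversely, all such values meet the requirements. Projecting onto two variables gives a nonzero translation. This proves the claim.

\medskip
Apply Lemma~\ref{lem:sat} as follows. The sentence $\Phi$ puts a letter at every time point. It gives two fluents $c,e$ the actual value $0$, and it gives auxiliary fluents the values that enforce the graph of $g$.

The sentence $\Psi$ says that $\wh e$ is constant and nonzero, that $\wh c(0)=\wh e(0)$, and that $\wh\vq$ describes an accepting sequence of transitions of $M$. The zero test is $\wh c(t)=\wh e(t)$. The counter changes $1$, $0$ and $-1$ require $\wh c(t+1)=g(\wh c(t))$, $\wh c(t+1)=\wh c(t)$ and $\wh c(t)=g(\wh c(t+1))$, respectively.

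Since $g$ is injective and has no nonzero periodic point, the counter value $k$ is represented faithfully by $g^k(\wh e(0))$. So $\Psi$ has a solution iff $M$ accepts the word, and $\Gamma$ is wild. \qed

\subsection{Proof of Theorem~\ref{thm:cont}}

Consider finitely many functions from $[0,\infty)$ to $\R$. Among them we include a constant function for each numeral in use. At time $t$, each function $f$ has a \emph{slot} $f^0$ with value $f(t)$. It has a slot $f^+$ if it is constant on some interval $(t,u)$, and a slot $f^-$ if it is constant on some interval $(u,t)$. These two \emph{limit slots} carry the constant values.

The \emph{trace} assigns to each $t$ the set of slots present at $t$, with the total preorder given by their values. It takes values in a finite alphabet. By quantifier elimination, the trace and the predicate fluents at $t$ determine the truth of a step formula without free value variables.

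\begin{lemma}\label{lem:trace}
The traces are the labelings of $[0,\infty)$ that satisfy a computable first-order sentence. The traces of Borel functions are exactly the Borel traces.
\end{lemma}

\begin{proof}
In a labeling, call $f$ \emph{steady} at $t$ if $f^-,f^0,f^+$ are present and equivalent. Every trace satisfies the following conditions.
\begin{itemize}
\item[(C1)] The slot $f^+$ is present at $t$ iff $f$ is steady on some interval $(t,u)$. The same holds for $f^-$ and intervals $(u,t)$.
\item[(C2)] If $f$ and $g$ are steady on $(s,t)$, then $f^+,g^+$ compare at $s$ as $f^-,g^-$ do at $t$.
\item[(C3)] If, on an open interval, $g$ is steady and $f^0$ is equivalent to $g^0$, then $f$ is steady there.
\item[(C4)] Each numeral is steady at all $t>0$, and its two slots at $0$ are equivalent. The numerals are correctly ordered at $0$.
\end{itemize}

Conversely, take a labeling that satisfies them. By (C1), the set where $f$ is steady is open. Call its components the \emph{runs} of $f$. There are countably many runs. The limit slots at $t$ correspond to the runs whose closures contain $t$. By (C2), two runs compare in the same way at all common points of their closures.

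We assign numbers to the runs so that these comparisons hold. For finitely many runs, proceed in the order of their left endpoints. Every earlier run whose closure meets that of the current run has the current left endpoint in its closure. So all relevant comparisons belong to one total preorder, and density supplies a value. By compactness, and because every countable linear order embeds in $\Q$, all runs can be assigned values together.

If $f^0$ is equivalent at $t$ to a limit slot, let $f(t)$ be the value of the corresponding run. Give the remaining slots at $t$ values in $t+\Q$ that realize the preorder, using the first suitable tuple of rationals in a fixed enumeration. The resulting functions are Borel if the labeling is Borel. Each function is constant on each of its runs.

It remains to show that if $f$ has a constant value $v$ on an open interval $J$, then $f$ is steady on $J$. Let $t\in J$ be neither in $v+\Q$ nor an endpoint of a run. Then $t$ lies in a run with value $v$, and (C3) shows that $f$ is steady at $t$. So the points of $J$ where $f$ is not steady form a countable set that is closed in $J$.

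If this set were nonempty, it would have an isolated point. At that point, $f^-$, $f^0$ and $f^+$ would all be present with value $v$, so $f$ would be steady there. Hence the set is empty. Finally, an order automorphism of $\R$ gives the numerals their proper values.

The trace of Borel functions is Borel, because each limit slot is present on a countable union of intervals, on each of which its value is constant.
\end{proof}

\begin{lemma}\label{lem:borel}
Let $\psi(\mathbf X,\mathbf Y)$ be a first-order sentence about $([0,\infty),<)$ with unary predicates. If $\mathbf X$ is Borel and some $\mathbf Y$ satisfies $\psi$, then some Borel $\mathbf Y$ does.
\end{lemma}

\begin{proof}
Let $k\ge2$ bound the quantifier depth of $\psi$. The \emph{type} of a labeled order is its first-order theory up to depth $k$. We use two standard consequences of Ehrenfeucht--Fra\"iss\'e games \cite{LL66}. First, replacing the summands of an ordered sum by summands of the same types preserves its type. Second, consider sums over dense orders without endpoints in which the types of the summands form a given set and each occurs densely. All such sums have the same type.

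Fix $\mathbf Y$. Call an interval \emph{good} if $\mathbf Y$ can be replaced on it by Borel sets without changing its type. Singletons are good. So is any interval that is partitioned into countably many good intervals.

Put $x\sim y$ if all subintervals of the closed interval between $x$ and $y$ are good. This is an equivalence relation, and its classes are closed, good intervals. It suffices to show that there is only one class.

Suppose not. Since the classes are closed, another class lies between any two of them. Choose two classes such that the set of types of the classes strictly between them is minimal. Take classes $C<C'$ strictly between these two, and let $J$ be the open interval between $C$ and $C'$. Every type in the minimal set occurs densely among the classes in $J$.

We replace $\mathbf Y$ on $J$. On each of the countably many classes that are not singletons, use a Borel replacement of the same type. Keep $\mathbf Y$ on a countable set of singleton classes, chosen so that every singleton type in the minimal set still occurs densely. On each remaining singleton class, use a value of $\mathbf Y$ that depends only on the value of $\mathbf X$ there, and that accompanies this value on some singleton class in $J$.

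The result is Borel, and it has the same type, by the second fact above. So $J$ is good. The same argument applies to any two classes from $C$ to $C'$. Hence every subinterval of $C\cup J\cup C'$ is a union of at most three good intervals. This gives $C=C'$, a contradiction.
\end{proof}

Suppose that all relations in $\Gamma$ are synonymity constraints. Use the offsets from the proof of Theorem~\ref{thm:order}, with rational $o_P$. Include these numbers, and the endpoints of the colors, among the numerals.

The formula $(f(t^+)=r)^*$ holds iff $f(t^+)=r$ holds and $\delta_f$ equals the offset of $r$ on some interval $(t,u)$. The case of $t^-$ is symmetric. So the claim in the proof of Theorem~\ref{thm:tame} carries over, where the description at $t$ now uses the trace of the functions $\delta_f$.

By Lemma~\ref{lem:trace}, the existence of a Borel stable model is therefore equivalent to a computable statement of the form
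\[
\text{there is a Borel }\mathbf X\text{ such that }\varphi(\mathbf X)\land\neg\exists\mathbf Y\,\psi(\mathbf X,\mathbf Y),
\]
where $\varphi$ and $\psi$ are first-order. Here $\mathbf X$ codes the trace and the predicates of the model, and $\mathbf Y$ codes the trace of the offsets and the witness predicates. By Lemma~\ref{lem:borel}, $\mathbf Y$ may be restricted to Borel sets. The statement is then decidable by \cite[Theorem~1.1]{Man24}.

Otherwise $\Gamma$ has a probe, and we transfer the construction of Lemma~\ref{lem:probe}. Add a non-intensional predicate $\mi{Tick}$. Let $\Phi$ say that its extent contains $0$, is unbounded, and has no accumulation point. So the ticks form a sequence $t_0<t_1<\cdots$.

For each function fluent $f$, add a fluent $f'$, which is intensional iff $f$ is. Require $f'(t^+)=f'(t)$ everywhere, $f'(t^-)=f'(t)$ outside the ticks, and $f'(t^-)=f(t)$ at positive ticks. These conditions say that $f'$ equals $f(t_{n+1})$ on $[t_n,t_{n+1})$.

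Add them to $\Phi$, and add their starred forms to $\Psi$. Each starred form asserts the condition for both the actual values and the witness values, and the proof of Lemma~\ref{lem:sat} applies to them unchanged. In the original $\Phi$ and $\Psi$, restrict time to the ticks, replace $f(t+1)$ by $f'(t)$, and evaluate predicates at $t+1$ at the next tick.

The resulting sentence has a stable model iff $M$ is not universal. In that case it has a piecewise constant stable model, which is Borel. \qed

\end{document}
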